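# Sharp Noise-Level Dependencies of the Gaussian-Smoothed Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian-smoothed sliced Wasserstein distance of order $p$ compares distributions through noisy projections, and the noise level sets the privacy of the comparison. Its values at two levels $\sigma_1<\sigma_2$ are known to be related up to an additive error, which says little once the distance is small. We determine how far this relation can be improved. We first show that all positive noise levels give Hölder equivalent metrics, with constants that depend neither on the dimension nor on the distributions. For $p>1$, the best exponent $\theta$ is always strictly below the value $s=\sigma_1^2/\sigma_2^2$ familiar from the backward heat equation. More precisely,
$$\theta\sim \frac{s}{\frac1p+\frac2\pi\cot\frac{\pi}{2p}}\quad(s\to0),\qquad 1-\theta\sim\frac{4(p-1)^2}{\pi^2p}(1-s)\log^2(1-s)\quad(s\to1).$$
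We then find the optimal additive remainder and the optimal modulus of continuity in the noise level, with their leading constants. Explicit examples match these bounds in every dimension.

## 1 Introduction

Sliced Wasserstein distances are popular losses in generative modeling and domain adaptation, because they reduce optimal transport to sorting. Rakotomamonjy and Ralaivola (2021) made them differentially private by adding Gaussian noise to each projection. The resulting metric $\mathrm G_\sigma\mathrm{SW}$ depends on a noise level $\sigma$ that the user must tune.

Alaya et al. (2024) studied this dependence. They proved that $\mathrm G_\sigma\mathrm{SW}$ is non-increasing and continuous in $\sigma$, and that
$$\mathrm G_{\sigma_1}\mathrm{SW}^p\le 2^{p-1}\,\mathrm G_{\sigma_2}\mathrm{SW}^p+\text{remainder},\qquad \sigma_1\le\sigma_2,\tag{1}$$
where the remainder is a multiple of a power of $\sigma_2^2-\sigma_1^2$. They use continuity to motivate a warm start: train at a high noise level, then lower the noise and fine-tune. However, a trained model has a small loss, and the remainder then dominates (1).

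We ask how large the distance can be at level $\sigma_1$ when it is small at level $\sigma_2$. We answer with sharp constants when the two levels are far apart and when they are close. For $p>1$ the answer reflects an interaction between two effects. Removing noise amplifies oscillations, and it also empties the gaps across which mass must be transported.

**Comparison with previous works.** The estimates between two positive noise levels that we know of are additive: Goldfeld and Greenewald (2020, Lemma 1), Nietert et al. (2021, Lemma 1), and (1). Chen and Niles-Weed (2022) and Ding and Niles-Weed (2022) treat a fixed pair of measures as $\sigma\to\infty$ and $\sigma\to0$, respectively. Our bounds are uniform over all pairs. To our knowledge they are new for $p>1$ even on the line, where slicing plays no role.

The exponent $s$ is classical for norms, by logarithmic convexity (Agmon and Nirenberg, 1963; Miller, 1975). Our case $p=1$ is of that kind and serves as a benchmark. Logarithmic losses in weighted Bernstein inequalities go back to Nevai and Totik (1986). Chen and Wu (2026) use such an inequality to bound the relative Fisher information of Gaussian mixtures with sub-Gaussian priors by their squared Hellinger distance $\epsilon^2$, up to a factor $\log\frac1\epsilon(\log\log\frac1\epsilon)^2$. A factor of the same shape appears in our Corollary 2, for a different quantity, without tail assumptions and with a matching example.

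We borrow three further ideas. Bounding scores above a density threshold comes from Jiang and Zhang (2009). Building a multiplier by rounding a zero density is classical in Beurling–Malliavin theory (Koosis, 1992). Gaps between atoms drive the lower bounds of Block et al. (2022) for smoothed empirical measures.

**Layout of the paper.** Section 2 gives the definitions. Section 3 states the results, and Section 4 describes the extremal examples. Section 5 discusses what remains open. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** Fix $p\in[1,\infty)$. Let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment and $\mathrm W_p$ the Wasserstein distance. Let $u_d$ be the uniform law on $\mathbb S^{d-1}$, let $\mathcal R_{\mathbf u}\mu$ be the image of $\mu$ under $x\mapsto\mathbf u^\top x$, and let $\mathcal N_\sigma=\mathcal N(0,\sigma^2)$. We set
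$$q=1-\frac1p,\qquad c_p=\Big(\frac1p+\frac2\pi\cot\frac\pi{2p}\Big)^{-1},\qquad \kappa_p=\frac{4(p-1)^2}{\pi^2p}.$$

**Gaussian-smoothed sliced Wasserstein distance.**

**Definition 1.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ and $\sigma>0$,
$$\mathrm G_\sigma\mathrm{SW}(\mu,\nu)=\Big(\int_{\mathbb S^{d-1}}\mathrm W_p^p(\mathcal R_{\mathbf u}\mu*\mathcal N_\sigma,\mathcal R_{\mathbf u}\nu*\mathcal N_\sigma)\,u_d(\mathrm d\mathbf u)\Big)^{1/p}.$$

We write $G(t)$ for this metric at variance $t=\sigma^2$, and $w(t)$ when $d=1$. Dilating both measures by $\lambda$ turns $G(t)$ into $\lambda G(t/\lambda^2)$, so one noise level can always be normalized. For $0<t_1\le t_2$,
$$0\le G(t_1)-G(t_2)\le2\sqrt p\,(\sqrt{t_2}-\sqrt{t_1}).\tag2$$
The first inequality is the order relation of Alaya et al. The second follows from (5) below.

## 3 Theoretical properties

We first compare the metrics at two fixed noise levels, and then let the levels approach each other.

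### 3.1 Topology

**Definition 2.** For $s\in(0,1)$, let $\theta_{p,d}(s)$ be the supremum of the $\theta\in[0,1]$ for which some finite $C$ gives
$$\mathrm G_{\sigma_1}\mathrm{SW}\le C\big(\mathrm G_{\sigma_2}\mathrm{SW}+\sigma_2^{1-\theta}(\mathrm G_{\sigma_2}\mathrm{SW})^\theta\big)\tag3$$
for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ whenever $\sigma_1^2=s\sigma_2^2$.

**Theorem 1.** *For every $d\ge1$, the following properties hold.*

1. *For all $s\in(0,1)$, $\theta_{1,d}(s)=s$. If $p>1$, then $s/p\le\theta_{p,d}(s)<s$.*
2. *For all $p\ge1$ and $s<1/3$,*
$$\frac{c_p\,s}{1+3s}\le\theta_{p,d}(s)\le\frac{c_p\,s}{1-3s}.$$
3. *If $p>1$, then $1-\theta_{p,d}(1-h)=(\kappa_p+o(1))\,h\log^2(1/h)$ as $h\to0$.*

*The lower bounds on $\theta_{p,d}$ hold with constants in (3) that do not depend on $d$.*

For the usual choice $p=2$, the constants are $c_2=2\pi/(\pi+4)\approx0.88$ and $\kappa_2=2/\pi^2$.

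**Remark 1.** Take as base divergence an MMD with a continuous translation-invariant kernel. Hölder's inequality in the Fourier domain then gives the exponent $s$. By Theorem 1, the Wasserstein distance with $p>1$ is strictly more sensitive to the noise than these MMDs, at every ratio of levels.

### 3.2 Noise-level dependencies

**Definition 3.** For $L>0$ and $h\in(0,1)$, let
$$\Delta(L,h)=\sup\ \log\frac{\mathrm G_{\sigma_1}\mathrm{SW}(\mu,\nu)}{\mathrm G_{\sigma_2}\mathrm{SW}(\mu,\nu)},$$
where $\sigma_1^2=(1-h)\sigma_2^2$ and the supremum is over $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ with $\mathrm G_{\sigma_2}\mathrm{SW}(\mu,\nu)\ge\sigma_2e^{-L}$.

By dilation, $\Delta$ does not depend on $\sigma_2$.

**Theorem 2.** *Let $p>1$ and $d\ge1$. As $L\to\infty$ and $h\to0$, at arbitrary relative speeds,*
$$\Delta(L,h)=(\kappa_p+o(1))\,L\,h\,\log^2\min(L,1/h).$$
*The upper bound is uniform in $d$.*

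For a warm start, this means that a loss of at least $\sigma e^{-L}$ cannot double until the variance has dropped by a fraction $(1+o(1))\log2/(\kappa_pL\log^2L)$, and that no larger step is safe. Theorem 2 also gives the optimal form of (1).

**Corollary 1.** *Let $p>1$ and $A>1$. Let $\mathrm{Rem}_A(h)$ be the least number such that, for all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$ and $\sigma_1^2=(1-h)\sigma_2^2$,*
$$\mathrm G_{\sigma_1}\mathrm{SW}^p\le A\,\mathrm G_{\sigma_2}\mathrm{SW}^p+\sigma_2^p\,\mathrm{Rem}_A(h).$$
*Then, as $h\to0$,*
$$\mathrm{Rem}_A(h)=\exp\Big(-(1+o(1))\frac{\log A}{\kappa_p\,h\log^2(1/h)}\Big).$$

**Remark 2.** With $A=2^{p-1}$, the remainder in (1) can therefore be made almost exponentially small in $1/h$, but not exponentially small. The April 2024 version of Alaya et al. prints it as $2^{5p/2}(\sigma_2^2-\sigma_1^2)^p$. Since $\mathrm{Rem}_A(h)>0$, scaling forces the power to be $p/2$, which is what their argument yields.

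### 3.3 Continuity

By (2), the distance is differentiable at almost every $\sigma$.

**Corollary 2.** *Let $p>1$. Over all pairs and all points of differentiability at which $\mathrm G_\sigma\mathrm{SW}\ge\sigma e^{-L}$,*
$$\sup\ \sigma\,\big|\partial_\sigma\log\mathrm G_\sigma\mathrm{SW}\big|=(2\kappa_p+o(1))\,L\log^2L\qquad(L\to\infty).$$

## 4 Extremal examples

Both examples are built on the line and then placed on a coordinate axis of $\mathbb R^d$. Take $\rho\in\mathcal P_p(\mathbb R)$, a signed measure $\chi$ with $|\chi|\le\rho$, and $\epsilon\in(0,1]$. With a superscript denoting translation by $\epsilon$, set
$$\mu=\tfrac12(\rho+\rho^\epsilon),\qquad \nu=\mu-\tfrac14(\chi-\chi^\epsilon).\tag4$$
These are probability measures lying between $\rho/4$ and $\rho+\rho^\epsilon$.

**Distant noise levels.** For $b\ge0$ and $\operatorname{Im}z>0$, let
$$\mathcal V_b(z)=\frac i{2\pi}\int_{-b}^b\frac{b^2-v^2}{z-v}\,\mathrm dv,\qquad V_b=\operatorname{Re}\mathcal V_b.$$
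Both extend continuously to $\mathbb R$, and $V_b\ge0$ is the Poisson extension of $(b^2-x^2)_+/2$. Fix an integer $N>p+1$. For large $\omega$, take $b=\omega c_p\cot\frac\pi{2p}$, $\epsilon=\omega^{-2}$ and
$$\Omega(z)=\frac{e^{i\omega z-\mathcal V_b(z)}}{(1-iz/\omega)^N},\qquad \rho=\frac{|\Omega|\,\mathrm dx}{\|\Omega\|_1},\qquad \chi=\frac{\operatorname{Re}\Omega\,\mathrm dx}{\|\Omega\|_1}.$$
The background $\rho$ has a deep valley at the origin, and $\chi$ has no frequency below $\omega$.

**Proposition 1.** *There are $c,C>0$ such that, for large $\omega$ and all $T>0$, this pair satisfies*
$$w(1)\ge c\,\omega^{-5}e^{-c_p\omega^2/2},\qquad w(T)\le Ce^{-(T\omega^2-b^2)/2}.$$

**Close noise levels.** Fix $p>1$ and $\eta\in(0,1/2)$. For large $L$, take $\epsilon=L^{-2}$ and
$$b=\sqrt{2(1-\eta)pL},\quad \beta=\frac{2(1-\eta)qb}\pi,\quad n=\Big\lfloor\frac{\eta L}{\log(e+e/\eta)}\Big\rfloor,\quad \zeta=\frac{\eta qb}n,\quad \alpha=\frac{e^{-L-qb^2/2}}L.$$
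Define
$$Q(z)=\prod_{l=1}^n\Big(1+\frac{i\beta\sinh\zeta z}{\zeta l}\Big),\qquad P(z)=\frac{Q(z)+Q(-z)}2=\sum_{|j|\le n}\gamma_je^{j\zeta z}.$$
The $\gamma_j$ are real because $P$ is real on $\mathbb R$. Let
$$\chi=\alpha\sum_{|j|\le n}\gamma_je^{(j\zeta)^2/2}\delta_{j\zeta},\qquad \rho=|\chi|+\tfrac12\big(1-|\chi|(\mathbb R)\big)(\delta_{-b}+\delta_b).$$
The resulting measures are finitely supported, with two heavy clusters and a light one in between.

**Proposition 2.** *For large $L$, this pair is well defined and $w(1)\le e^{-L}$. As $L\to\infty$ and $h\to0$ with $h\ge1/(2L)$,*
$$w(1-h)\ge\exp\Big(-L+\big((1-\eta)^3\kappa_p+o(1)\big)Lh\log^2(1/h)\Big).$$

## 5 Conclusion

We found, with sharp constants, how much the Gaussian-smoothed sliced Wasserstein distance can grow when noise is removed, for both close and distant noise levels. For $p>1$, the exact value of $\theta_{p,d}(s)$ at a fixed ratio $s$ remains open. Our examples spread out as the distance shrinks, so better exponents may hold on a fixed ball. It would also be interesting to treat the unsliced smoothed distance in dimension $d\ge2$, where quantile couplings are not available.

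## Appendix A. Proofs

Constants $c,C$ depend only on $p$, except as indicated by subscripts. Terms $o(\cdot)$ may depend on fixed parameters, but never on $\mu,\nu$. We write $Z$ for a standard normal variable, $\varphi_t$ for the density of $\mathcal N(0,t)$, and $\varphi=\varphi_1$. We use two classical facts (Boas, 1954).

* *Bernstein.* An entire function of exponential type at most $1$ that is bounded by $1$ on $\mathbb R$ has all its derivatives bounded by $1$ on $\mathbb R$.
* *Paley–Wiener.* An entire function of exponential type at most $\omega$ that lies in $L^2(\mathbb R)$ has its Fourier transform supported in $[-\omega,\omega]$.

### A.1 Tools on the line

For $\mu,\nu\in\mathcal P_p(\mathbb R)$, let $f_t=\mu*\varphi_t$ and $g_t=\nu*\varphi_t$. Let $F_0(x)=(\mu-\nu)((-\infty,x])$ and $F_t=F_0*\varphi_t$, so that $F_t'=f_t-g_t$. View the quantile functions $X_t,Y_t$ of $f_t,g_t$ as random variables on $(0,1)$. Then $\|F_t\|_1\le w(t)=\|X_t-Y_t\|_p$.

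Let $S_t=f_t'/f_t$ and $\tilde S_t=g_t'/g_t$. The heat equation gives $\partial_tX_t=-S_t(X_t)/2$. For independent $\xi\sim\mu$ and $U\sim\mathcal N(0,t)$, we have $S_t(x)=-\mathbf E[U\mid\xi+U=x]/t$. By Jensen's inequality, for convex $\psi$ and $l\ge1$,
$$\mathbf E\,\psi(S_t(X_t))\le\mathbf E\,\psi(Z/\sqrt t),\qquad \|X_{t_2}-X_{t_1}\|_l\le\sqrt l\,\big|\sqrt{t_2}-\sqrt{t_1}\big|.\tag5$$

Part (a) of the next lemma is a standard dual Sobolev bound (see Peyre, 2018).

**Lemma 1.** *Let $r$ be a positive function.*

*(a) If $f_t,g_t\ge r$, then $w(t)\le\|F_t/r^q\|_p$.*

*(b) If $f_t,g_t\le r$ and $\log r$ is $a$-Lipschitz with $a>0$, then $\|F_t/(r+a|F_t|/2)^q\|_p\le w(t)$.*

*Proof.* Drop the index $t$.

(a) The quantile function of $f^\lambda=(1-\lambda)f+\lambda g$ moves with velocity $F/f^\lambda$. Its speed in $L^p(0,1)$ is $\|F/(f^\lambda)^q\|_p$. Integrate over $\lambda\in[0,1]$.

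(b) Suppose $F(x)>0$, the other sign being symmetric. The event $\{X<x<Y\}$ has probability $F(x)$. On this event,
$$F(x)=\int_X^xf+\int_x^Yg\le\frac{r(x)}a\big(e^{a(Y-X)}-1\big).$$
Since $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$, we get $Y-X\ge F(x)/(r(x)+aF(x)/2)$. Insert this in
$$w^p=\int\mathbf E\big[|X-Y|^{p-1}\mathbf 1\{x\text{ lies between }X\text{ and }Y\}\big]\,\mathrm dx.\qquad\square$$

To avoid tail assumptions, we compare densities with a local mass. Let $k(x)=(1+|x|/2)^{-2}$ and $M=(\mu+\nu)*k$. Then $\int M=8$, $\log M$ is $1$-Lipschitz, and $k(x)\ge e^{-|x|}\ge\varphi(x)$. Given $L\ge1$, put
$$\tau=e^{-pL},\qquad a=\sqrt{2pL}+3.$$

**Lemma 2.** *Let $t\in[1/2,1]$. Wherever $f_t\ge\tau M$,*
$$|S_t|\le a/t,\qquad|S_t'|\le4a^2,\qquad|\partial_t\log f_t|\le2a^2.$$
*Hence $\log\max(f_t,\tau M)$ is $(a/t)$-Lipschitz in $x$ and $2a^2$-Lipschitz in $t$. The same holds for $g_t$ and for $(f_t+g_t)/2$.*

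*Proof.* For $|u|\ge v\ge1$ we have $\varphi_t(u)\le k(u)e^{-(v-1)^2/2}$. Condition on $\xi+U=x$, where $f_t(x)\ge\tau M(x)$. Then $\mathbf P(|U|>v)\le\tau^{-1}e^{-(v-1)^2/2}$, which gives $\|U\|_2\le1+\sqrt{2pL}+\sqrt2\le a$. Finally, $S_t=-\mathbf EU/t$, $S_t'=\operatorname{Var}U/t^2-1/t$ and $2\partial_t\log f_t=\mathbf EU^2/t^2-1/t$. $\square$

**Lemma 3.** *Consider the pair (4), and write $\rho_t=\rho*\varphi_t$ and $\chi_t=\chi*\varphi_t$.*

*(a) $w(t)\le\sup_{0\le v\le\epsilon}\|\chi_t(\cdot-v)/\rho_t^q\|_p$.*

*(b) If $\rho_t(x)\le Be^{|x|/\epsilon}$ on $\mathbb R$ and $\chi_t\ge\gamma>0$ on $[-\epsilon,\epsilon]$, then $w(t)\ge c\,\epsilon^2\gamma B^{-q}$.*

*Proof.* Here $F_t(x)=\frac14\int_0^\epsilon\chi_t(x-v)\,\mathrm dv$. For (a), use Lemma 1(a) with $r=\rho_t/4$. For (b), use Lemma 1(b) with $r=4Be^{|x|/\epsilon}$ and Lipschitz constant $1/\epsilon$. Restrict the integral to $[0,\epsilon]$, where $\epsilon\gamma/4\le F_t\le\epsilon B$. $\square$

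**Lemma 4.** *Place a pair of measures on the first axis of $\mathbb R^d$. Then $G(t)\le w(t)$, and $G((1-\delta)t)\ge C_d^{-1}\delta^d\,w(t)$ for $0<\delta\le1/2$.*

*Proof.* We have $G(t)^p=\mathbf E[|\mathbf u_1|^p\,w(t/\mathbf u_1^2)^p]$ for $\mathbf u\sim u_d$. The function $w$ is non-increasing, and $\mathbf P(\mathbf u_1^2\ge1-\delta)\ge C_d^{-1}\delta^{(d-1)/2}$. $\square$

### A.2 Proof of Theorem 1, parts 1 and 2: lower bounds on the exponent

Normalize $\sigma_1=1$ and $\sigma_2^2=T=1/s$. By the inequalities of Minkowski and Jensen, (3) passes from the line to $\mathbb R^d$ with the same constant. So let $d=1$. By (2), we may assume that $w(T)$ is small and positive.

Put $\bar f=(f_1+g_1)/2$ and $r=\max(\bar f,\tau M)$, so that $\tau M\le r\le M$.

**Lemma 5.** *Suppose $|F_1|\le Ce^{-L}r^qM^{1/p}+B$, where $B\ge0$ and $\|B\|_1\le\tau$. Then $w(1)\le w(T)+C'\sqrt T\,Le^{-L}$.*

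*Proof.* Let $\mathcal A=\{\bar f\ge e^2\tau M\}$. By Lemma 2, for $x\in\mathcal A$ we have $\bar f\ge\bar f(x)/e$ on $[x-1/a,x+1/a]$. The quantile function $\bar X$ of $\bar f$ satisfies $\int_{X_1}^{\bar X}\bar f=F_1(X_1)/2$. Hence, when $X_1\in\mathcal A$,
$$\min(1,a|X_1-\bar X|)\le2a\,|F_1(X_1)|/\bar f(X_1).$$
Since $f_1\le2\bar f$,
$$\mathbf E\min(1,a|X_1-\bar X|)^p\le2\int_{\mathcal A^c}\bar f+C\int_{\mathcal A}(a^p\tau M+aB)\le Ca^p\tau.$$
The same bound holds for $Y_1$. So $D=|X_1-Y_1|$ satisfies
$$\mathbf P(D>1)^{1/p}\le\|\min(1,D)\|_p\le Cae^{-L}.$$
By (5), $D\le|X_T-Y_T|+\Xi$ with $\|\Xi\|_{pL}\le2\sqrt{pLT}$. Hölder's inequality gives
$$\|D\mathbf 1_{D>1}\|_p\le w(T)+2\sqrt{pLT}\,(Cae^{-L})^{1-1/L}.$$
Adding the last two bounds proves the lemma. $\square$

*Step 1: the bound $s/p$.* Let $\psi_\omega$ be the piecewise linear cutoff equal to $1$ on $[-\omega,\omega]$ and to $0$ outside $[-\omega-1,\omega+1]$. Then $F_1=K*(\mu-\nu)+J*F_T$, where
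$$\hat K=(1-\psi_\omega)e^{-\xi^2/2}/(i\xi),\qquad\hat J=\psi_\omega e^{(T-1)\xi^2/2}.$$
Choose $\omega$ so that $w(T)=e^{-T\omega^2/2}$. The inequality $\|v\|_1\le C(\|\hat v\|_2+\|\hat v'\|_2)$ gives
$$\|F_1\|_1\le e^{-(1-o(1))\omega^2/2}=w(T)^{s-o(1)}.$$
Lemma 5 with $B=|F_1|$ yields $w(1)\le w(T)^{s/p-o(1)}$.

*Step 2: properties of $V_b$ and $c_p$.* For $z=x+iy$ with $y>0$, direct integration gives
$$\partial_yV_b(z)=\frac1\pi\Big(\operatorname{Re}\Big[z\log\frac{z+b}{z-b}\Big]-2b\Big),\qquad V_b(iy)=\frac1\pi\Big((b^2+y^2)\arctan\frac by-by\Big).\tag6$$
Also, $\partial_x^2V_b$ is the Poisson extension of $b\delta_b+b\delta_{-b}-\mathbf 1_{[-b,b]}$, so it exceeds $-1$. Therefore
$$x\mapsto V_b(x+iy)+x^2/2\ \text{ is even, with positive second derivative.}\tag7$$
The derivative in $b$ of $V_b(iy)-qb^2/2$ is $b(\frac2\pi\arctan\frac by-q)$. The minimum is thus attained at $b=y\cot\frac\pi{2p}$, and equals $qy^2/2-by/\pi$. For $y=c_p\omega$ and every $b\ge0$, it follows that
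$$\omega y+V_b(iy)-\frac{y^2}2\ge\frac{qb^2}2+\frac{c_p\omega^2}2,\qquad\text{with equality at }b=y\cot\frac\pi{2p}.\tag8$$
Finally, $1/c_p=\frac2\pi(v+\cot v)$ with $v=\frac\pi{2p}$. On $(0,\pi/2]$, the function $v+\cot v$ is strictly decreasing and at least $1/v$. Hence
$$c_p<1\ \text{ for }p>1,\qquad pc_p\le\pi^2/4,\qquad c_p\cot\tfrac\pi{2p}\le\pi/2.\tag9$$

*Step 3: a multiplier.* Extend $V_b$ to the plane by $V_b(\bar z)=V_b(z)$.

**Lemma 6.** *There is an absolute integer $N_0$ with the following property. For large $\omega$ and uniformly in $0\le b\le\pi\omega/2$, some entire function $E$ of exponential type at most $\omega+N_0$ satisfies*
$$|E(x)|\le\frac{e^{V_b(x)+o(\omega^2)}}{(1+|x|)^3}\quad(x\in\mathbb R),\qquad|E(z)|\ge\frac{e^{\omega|\operatorname{Im}z|+V_b(z)}}{(\omega|z|)^{C}}\quad(|\operatorname{Im}z|\ge1).$$

*Proof.* Let $\mathcal U(z)=\omega|\operatorname{Im}z|+V_b(z)$. By (6), its Riesz measure is carried by $\mathbb R$ and has the even density
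$$n'(x)=\frac1\pi\Big(\omega-\frac{2b}\pi+\frac x\pi\log\Big|\frac{x+b}{x-b}\Big|\Big)\ge0.$$
Its primitive $n(v)=\int_0^vn'$ is at most $C\omega v$ and tends to infinity. We have
$$\mathcal U(z)=\frac{b^2}2+\int_0^\infty\log|1-z^2/v^2|\,\mathrm dn(v).$$
Indeed, the right side minus the left side is harmonic, even, at most $O(1+|z|)$, and zero at the origin.

Define $x_j>0$ by $n(x_j)=j$, and let $E_0(z)=e^{b^2/2}\prod_{j\ge1}(1-z^2/x_j^2)$. Integrating by parts against $n-\lfloor n\rfloor$ gives, for $|\operatorname{Im}z|\ge1$,
$$\big|\log|E_0(z)|-\mathcal U(z)\big|\le\int_0^\infty\min(1,C\omega v)\Big|\frac{2z^2}{v(v^2-z^2)}\Big|\,\mathrm dv\le C_1\log(\omega|z|).$$
Here the fraction is bounded by $2/v+1/|v-z|+1/|v+z|$ for $v\le2|z|$, and by $3|z|^2/v^3$ beyond.

The zeros of $E_0$ are real, so $|E_0(x+iy)|\le|E_0(x+i)|$ for $|y|\le1$. By (6), $V_b(x+i)\le V_b(x)+C\omega\log\omega$. Since $|\sin z|\ge1$ when $|\operatorname{Im}z|\ge1$, we may take $E=E_0\cdot(\sin z/z)^{N_0}$ with $N_0\ge C_1+3$. $\square$

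*Step 4: band-limited approximation of the Gaussian.* Fix $\eta\in(0,1)$. Let $y=c_p\omega$, $L=(1-\eta)c_p\omega^2/2$ and $0\le b\le\sqrt{2pL}$. Lemma 6 applies by (9). Let $\Gamma$ be the positively oriented boundary of $\{|\operatorname{Im}z|<y\}$, and put
$$R_b(x)=\frac{E(x)}{2\pi i}\int_\Gamma\frac{\varphi(z)\,\mathrm dz}{E(z)(z-x)}.$$
By Cauchy's formula,
$$\varphi(x)-R_b(x)=\frac1{2\pi i}\int_\Gamma\frac{\varphi(z)}{E(z)}\,\frac{E(z)-E(x)}{z-x}\,\mathrm dz.$$
This integral converges in $L^2(\mathrm dx)$, and Paley–Wiener applies to each divided difference. So $\varphi-R_b$ has its spectrum in $[-\omega-N_0,\omega+N_0]$.

By (7), $V_b(v+iy)+v^2/2\ge\max(V_b(iy),v^2/2)$. Lemma 6 and (8) therefore give
$$|R_b(x)|\le(1+|x|)^{-3}\exp\Big(V_b(x)-\frac{qb^2}2-\frac{c_p\omega^2}2+o(\omega^2)\Big).\tag{10}$$
Since $V_b\le b^2/2$ and $b^2/(2p)\le L$, we have $\|R_b\|_1\to0$ uniformly in $b$. Let $I=\int R_b$. The function $I\varphi$ also obeys (10), because $e^{b^2/2}\varphi(x)\le C\omega^3e^{V_b(x)}(1+|x|)^{-3}$.

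Set $J_b=(\varphi-R_b)/(1-I)$, so that $\int J_b=1$ and $\|J_b\|_1\le2$. Set
$$K_b(x)=\int_{-\infty}^x(\varphi-J_b)=-\int_x^\infty(\varphi-J_b).$$
We have $\varphi-J_b=(R_b-I\varphi)/(1-I)$, and $V_b(x)$ is non-increasing in $|x|$. Hence, for large $\omega$,
$$|K_b(x)|\le e^{-L-qb^2/2+V_b(x)}k(x)\le e^{-L-qb^2/2}\big(k(x)+e^{(b^2-x^2)/2}\big).$$

*Step 5: conclusion.* For each such $b$ we have $F_1=K_b*(\mu-\nu)+J_b*F_0$, and
$$|K_b*(\mu-\nu)|\le Ce^{-L-qb^2/2}\big(M+e^{b^2/2}\bar f\big).$$
At a given point, choose $b^2=\lfloor2\log(M/r)\rfloor\in[0,2pL]$. This yields
$$|F_1|\le Ce^{-L}r^qM^{1/p}+B,\qquad B=\sum_{b^2\in\mathbb Z\cap[0,2pL]}|J_b*F_0|.$$
Now $J_b*F_0=J_b*\tilde J*F_T$, where $\tilde J$ has Fourier transform $\psi_{\omega+N_0}e^{T\xi^2/2}$. As in Step 1, $\|B\|_1\le e^{(T+o(1))\omega^2/2}w(T)$.

Choose $\omega$ so that $w(T)=e^{-(T+3)\omega^2/2}$. Since $pc_p<3$, we get $\|B\|_1\le\tau$ for large $\omega$. Lemma 5 gives $w(1)\le w(T)^{(1-\eta)c_p/(T+3)-o(1)}$. Letting $\eta\to0$ proves $\theta_{p,d}(s)\ge c_ps/(1+3s)$. $\square$

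### A.3 Proof of Proposition 1, and upper bounds in Theorem 1, parts 1 and 2

Let $k_\omega(x)=(1+x^2/\omega^2)^{-N/2}$. For $y\ge0$ we have $|\Omega(x+iy)|\le e^{-\omega y}k_\omega(x)$. On $\mathbb R$ we have $|\Omega|=e^{-V_b}k_\omega\ge e^{-b^2/2}k_\omega$. Also $c\omega\le\|\Omega\|_1\le C\omega$.

*Step 1: variance $T$.* Moving the contour to $\operatorname{Im}z=T\omega$ gives $|\Omega*\varphi_T|\le e^{-T\omega^2/2}\,k_\omega*\varphi_T$. For $|v|\le1$ we have $k_\omega(\cdot-v)\le Ck_\omega$, and so
$$|\chi_T(\cdot-v)|\le Ce^{-(T\omega^2-b^2)/2}\rho_T.$$
Lemma 3(a) gives the bound on $w(T)$.

*Step 2: variance $1$.* The function $\Psi(z)=iz-\mathcal V_{b/\omega}(z)-z^2/2$ does not depend on $\omega$. Moving the contour and rescaling,
$$\Omega*\varphi(x)=\frac\omega{\sqrt{2\pi}}\int_{\operatorname{Im}z=c_p}e^{\omega^2\Psi(z)}\,\frac{e^{\omega zx-x^2/2}}{(1-iz)^N}\,\mathrm dz.$$
The function $\Psi$ is real on the imaginary axis. By (6),
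$$\frac{\mathrm d}{\mathrm dy}\Psi(iy)\Big|_{y=c_p}=-1+c_p\Big(\frac1p+\frac2\pi\cot\frac\pi{2p}\Big)=0.$$
By (7), $\operatorname{Re}\Psi$ has a unique maximum on the contour, at $ic_p$, and $\Psi''(ic_p)<0$. Moreover $\operatorname{Re}\Psi\le C-(\operatorname{Re}z)^2/2$ on the contour. Laplace's method and the equality case of (8) give, uniformly for $|x|\le\omega^{-2}$,
$$\Omega*\varphi(x)=(c+o(1))\,e^{-qb^2/2-c_p\omega^2/2},\qquad c>0.$$
Next, $|\Omega(v)|\le\min(1,e^{(v^2-b^2)/2})$, so
$$|\Omega|*\varphi(x)\le2b\,e^{b|x|-b^2/2}+\mathbf P(|x+Z|>b)\le(2b+2)\,e^{b|x|-b^2/2}.$$
Lemma 3(b) applies with $B=Ce^{-b^2/2}$ and $\gamma=c\,\omega^{-1}e^{-qb^2/2-c_p\omega^2/2}$. This proves Proposition 1.

*Step 3: the exponent.* Let $T=1/s$ and $b_0=b/\omega=c_p\cot\frac\pi{2p}$. Embed the pair in $\mathbb R^d$, and test (3) at the variances $1-\delta$ and $(1-\delta)T$ using Lemma 4. Letting $\omega\to\infty$ and then $\delta\to0$, we get
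$$\theta_{p,d}(s)\le\frac{c_p}{T-b_0^2}\qquad\text{whenever }T>b_0^2.$$
By (9), $b_0^2<3$, which completes part 2. For $p=1$ we have $b_0=0$ and $c_1=1$, so $\theta_{1,d}(s)\le s$ for all $s$.

Iterating (3) gives $\theta_{p,d}(s^j)\ge\theta_{p,d}(s)^j$. For $p>1$, part 2 shows that $\theta_{p,d}(s^j)/s^j\to c_p<1$. Hence $\theta_{p,d}(s)<s$. $\square$

### A.4 Proof of Theorem 2: upper bound

We first work on the line, with an arbitrary pair. Put
$$m=\max(w(1),e^{-L}),\qquad F=F_1,\qquad r=\max(f_1,g_1,\tau M),$$
$$R=r+a|F|/2,\qquad\tilde R=\max(r,a|F|),\qquad\|v\|_R=\|v/R^q\|_p.$$
By Lemma 2 and $|F'|\le r$, the function $\log\tilde R$ is $a$-Lipschitz and $\log R$ is $2a$-Lipschitz. Also $\tilde R/2\le R\le2\tilde R$. Together with Lemma 1(b), this gives
$$\|F\|_R\le m,\qquad\|v(\cdot+x)\|_R\le e^{2a|x|}\|v\|_R\quad(x\in\mathbb R).\tag{11}$$
In this subsection $\beta=2qa/\pi$, so that $\beta^2/2=(\kappa_p+o(1))L$. We write $\ell=\log(1/h)$.

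*Step 1: a weighted three-lines estimate.* The function $F$ is entire and bounded on horizontal strips. It satisfies
$$|F(x+iy)|\le|F(x)|+|y|e^{y^2/2}(f_1+g_1)(x).$$
So the even function $\Phi(y)=\|F(\cdot+iy)/\tilde R^q\|_p$ obeys $\Phi(0)\le2m$ and $\Phi(y)\le4me^{L+y^2}$.

Let $0<y\le a/2$ and $\vartheta=y/a$. The harmonic measure of the strip $0<\operatorname{Im}z<a$, seen from $iy$, has densities
$$\Pi_\mp(v)=\frac{\sin\pi\vartheta}{2a(\cosh(\pi v/a)\mp\cos\pi\vartheta)}$$
on the lower and upper sides, with masses $1-\vartheta$ and $\vartheta$. Its first moment is
$$\mathcal J=\int|v|(\Pi_-+\Pi_+)\le\frac y\pi\int_0^\infty\Big(\frac v{\cosh v-1+2\vartheta^2}+\frac v{\cosh v}\Big)\mathrm dv\le\frac{2y}\pi\log\frac ay+Cy.$$
Bound $\log|F(x+iy)|$ by its Poisson integral, and use $\tilde R(x)\ge e^{-a|v|}\tilde R(x+v)$. Apply Jensen's inequality on each side of the strip, then the inequalities of Hölder and Young in $x$. This gives
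$$\Phi(y)\le e^{qa\mathcal J}\Phi(0)^{1-\vartheta}\Phi(a)^\vartheta\le Cm\exp\big(\beta y\log(a/y)+Cay\big).$$
For $\delta\in(0,1)$ we have $y\log(a/y)\le y\log(1/\delta)+a\delta$. For $|y|\ge a/2$ we have $L\le2y^2$. Therefore, for all real $y$,
$$\|F(\cdot+iy)\|_R\le Cm\exp\Big(\big(\beta\log(1/\delta)+Ca\big)|y|+a^2\delta+3y^2\Big).\tag{12}$$

*Step 2: derivatives.* Let $N_j(t)=\|F_t^{(j)}\|_R$ and $\lambda=\beta\log L$, so that $a/\lambda\to0$. Let $\mathcal L$ be a functional of norm at most $1$ for $\|\cdot\|_R$, given by integration against a bounded, compactly supported function. Such functionals determine the norm. Consider the entire function $\psi(z)=m^{-1}\mathcal L(F(\cdot+z/\lambda))$. By (11), and (12) with $\delta=1/L$,
$$|\psi(x)|\le e^{2a|x|/\lambda},\qquad|\psi(x+iy)|\le C\exp\big(|y|+Ca(|x|+|y|)/\lambda+3y^2/\lambda^2\big).$$
By Montel's theorem, every sequence of such functions with $L\to\infty$ has a locally uniformly convergent subsequence. The limit has type at most $1$ and is bounded by $1$ on $\mathbb R$. Bernstein's inequality then gives, uniformly over all pairs,
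$$N_j(1)\le(1+o(1))\lambda^jm,\qquad j=1,2.\tag{13}$$

Now let $h\ge1/L$ and $t\in[1-h,1]$. We have $F_t(z)=\mathbf EF(z+i\sqrt{1-t}\,Z)$, since the same identity holds for the Gaussian kernels. Use Cauchy's estimate on circles of radius $1/L$, together with (11), and (12) with $\delta=h$. For $j=1,2$ this gives
$$N_j(t)\le CL^2m\,e^{a^2h}\,\mathbf E\,e^{(\beta\ell+Ca)\sqrt h|Z|+3hZ^2}\le m\,e^{(\kappa_p+o(1))Lh\ell^2}.\tag{14}$$
Powers of $L$ are absorbed because $Lh\ell^2\ge\log^2L$.

*Step 3: from derivatives to transport.* Let $D(t)=\|S_t(X_t)-\tilde S_t(Y_t)\|_p$. Since $\partial_tX_t=-S_t(X_t)/2$, and similarly for $Y_t$,
$$w(t)\le w(1)+\frac12\int_t^1D.$$
Fix $\varepsilon\in(0,1/2)$. For $t\in[1/2,1]$, put $H=e^{2a^2(1-t)}$. We claim that
$$D(t)\le(1+2\varepsilon)HN_2(t)+C_\varepsilon H\big(aN_1(t)+a^2m\big)+Ca^2w(t).\tag{15}$$

Let $B=\max(50\tau M,\ |F_t'|/\varepsilon,\ a|F|/\varepsilon)$. By Lemma 2, $r\le H\max(f_t,g_t,\tau M)$. Since $g_t\le f_t+\varepsilon B$,
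$$R\le(1+2\varepsilon)H\max(f_t,B).\tag{16}$$
Consider the event $\mathcal E=\{f_t(X_t)\ge B(X_t),\ |X_t-Y_t|\le1/a\}$.

On $\mathcal E$ we have $g_t(X_t)\ge25\tau M(X_t)$. By Lemma 2, $g_t>\tau M$ on the whole segment between $X_t$ and $Y_t$. Since $S_t-\tilde S_t=(F_t''-\tilde S_tF_t')/f_t$, Lemma 2 gives
$$|S_t(X_t)-\tilde S_t(Y_t)|\le\frac{|F_t''|+2a|F_t'|}{f_t}(X_t)+4a^2|X_t-Y_t|.$$
By (16), the contribution of $\mathcal E$ to $D(t)$ is at most $(1+2\varepsilon)H(N_2(t)+2aN_1(t))+4a^2w(t)$.

On $\{f_t<B\}$, (16) gives $f_t^{1/p}\le B^{1/p}\le2HB/R^q$. Using Markov's inequality and $\|\tau M\|_R\le(8\tau)^{1/p}$, we get
$$\mathbf P(\mathcal E^c)^{1/p}\le2H\|B\|_R+aw(t)\le C_\varepsilon H(N_1(t)+am)+aw(t).$$
By (5), $\|(|S_t(X_t)|-2a)_+\|_p\le2\|(|Z|-a)_+\|_p\le Cm$, and likewise for $\tilde S_t(Y_t)$. So $\mathcal E^c$ contributes at most $4a\,\mathbf P(\mathcal E^c)^{1/p}+Cm$. This proves (15).

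*Step 4: integration and slicing.* Suppose first that $h\le1/L$. Insert (13) in (15) at $t=1$. Since $\varepsilon$ is arbitrary, $D(1)\le2Km$ with $K=(\kappa_p+o(1))L\log^2L$. This holds for every pair, so dilation gives $D(t)\le2K(w(t)+e^{-L})/t$ for $t\le1$.

If instead $h\ge1/L$, then (14) and (15) give $D(t)\le m\,e^{(\kappa_p+o(1))Lh\ell^2}+CL\,w(t)$ on $[1-h,1]$.

In both cases, Grönwall's lemma yields
$$w(1-h)+e^{-L}\le e^\Lambda\big(w(1)+e^{-L}\big),\qquad\Lambda=(\kappa_p+o(1))Lh\log^2\min(L,1/h).$$
Apply this to every slice with $L+\log L$ in place of $L$, which does not change the asymptotics of $\Lambda$. If $G(1)\ge e^{-L}$, the inequalities of Minkowski and Bernoulli give
$$G(1-h)\le e^\Lambda G(1)+(e^\Lambda-1)e^{-L}/L\le e^{(1+1/L)\Lambda}\,G(1).\qquad\square$$

### A.5 Proof of Proposition 2, and lower bound in Theorem 2

We use the parameters of the second example, and write $\ell=\log(1/h)$.

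*Step 1: size of $P$.* Since $\beta/\zeta\le n/\eta$,
$$\sum_j|\gamma_j|\le\prod_{l\le n}\Big(1+\frac\beta{\zeta l}\Big)\le\frac{(n+n/\eta)^n}{n!}\le e^{\eta L}.$$
Next, $|\sinh\zeta x|\le\zeta|x|e^{\zeta|x|}$ and $\prod_{l\ge1}(1+v^2/l^2)=\sinh(\pi v)/(\pi v)\le e^{\pi|v|}$. Hence, on $\mathbb R$,
$$|P(x)|\le e^{(n\zeta+\pi\beta/2)|x|}=e^{qb|x|}.$$

*Step 2: variance $1$.* We have $\int e^{-v^2/2}\,\mathrm d|\chi|(v)\le\alpha e^{\eta L}=e^{-b^2/2}/L$. Since $\chi$ is supported in $[-b,b]$, it follows that $|\chi|(\mathbb R)\le1/L$. So the pair is well defined, and
$$\rho_1(x)\ge\tfrac14\varphi(x)e^{b|x|-b^2/2},\qquad\rho_t(x)\le2e^{b|x|-b^2/2}\quad(1/2\le t\le1).$$
Also $\chi_1=\alpha\varphi P$. For $0\le v\le\epsilon$, this gives
$$|\chi_1(x-v)|/\rho_1(x)^q\le C\alpha e^{qb^2/2}\varphi(x)^{1/p}e^{|x|}.$$
By Lemma 3(a), $w(1)\le Ce^{-L}/L\le e^{-L}$.

*Step 3: variance $t=1-h$.* Let $W\sim\mathcal N(0,h/t)$. Checking each exponential term, and using that $P$ is even, we find
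$$\chi_t(x)=\alpha\,\varphi_t(x)\,e^{x^2/(2ht)}\,\mathbf E\big[P(iW)\cos(xW/h)\big].$$
For real $y$, $P(iy)$ is the even part of the polynomial $\prod_{l\le n}(1+v/l)$, evaluated at $v=\beta\sin(\zeta y)/\zeta$. It is therefore increasing in $|v|$, and $1\le P(iy)\le e^{\eta L}$. For each integer $j$ with $1\le j\le\min(|v|,n)$,
$$P(iy)\ge\frac12\binom{n+j}j\ge\frac12(n/j)^j.$$

Let $y$ range over $\mathcal I=[\beta h\ell,\ \beta h\ell+\sqrt h]$. Then $\zeta y\to0$ and $v=(1+o(1))\beta^2h\ell\to\infty$. With $j=\lfloor v\rfloor$ we have $\log(n/j)=(1+o(1))\ell$. Thus
$$P(iy)\ge e^{(1+o(1))\beta^2h\ell^2}\ \text{ on }\mathcal I,\qquad\mathbf P(W\in\mathcal I)\ge e^{-(1+o(1))\beta^2h\ell^2/2}.$$
For $|x|\le L^{-2}$ and $|W|\le L/2$, the cosine is at least $1/2$. The event $|W|>L/2$ contributes at most $2e^{\eta L-L^2/8}$ in absolute value. Hence, on $[-\epsilon,\epsilon]$,
$$\chi_t\ge\alpha\,e^{(1+o(1))\beta^2h\ell^2/2}.$$
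Apply Lemma 3(b) with $B=2e^{-b^2/2}$. Since $\beta^2/2=(1-\eta)^3\kappa_pL$ and $\log L=o(Lh\ell^2)$, Proposition 2 follows.

*Step 4: the lower bound on $\Delta$.* Suppose first that $h\ge1/L$. Use Proposition 2 with $(1-\eta)h$ in place of $h$, and Lemma 4 with $\delta=\eta h$. Since $(1-\eta h)(1-(1-\eta)h)\ge1-h$, we obtain a pair in $\mathbb R^d$ with
$$G(1)\le e^{-L},\qquad G(1-h)\ge\exp\big(-L+((1-\eta)^4\kappa_p+o(1))Lh\ell^2\big).$$
Choose $t\in(1-h,1]$ with $G(t)=e^{-L}$. The pair is admissible in Definition 3 with $\sigma_2^2=t$, and $G((1-h)t)\ge G(1-h)$. Letting $\eta\to0$ gives the lower bound.

For $h<1/L$, let $h_0=(\log L)/L$ and $j=\lceil\log(1-h_0)/\log(1-h)\rceil\sim h_0/h$. The constraint $G(t)\ge\sqrt t\,e^{-L}$ persists when $t$ decreases. Hence $\Delta(L,h_0)\le j\,\Delta(L,h)$. The case already proved gives $\Delta(L,h)\ge(\kappa_p+o(1))Lh\log^2L$. $\square$

### A.6 Proofs of Theorem 1, part 3, and of the corollaries

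Normalize $\sigma_2=1$, write $\ell=\log(1/h)$, and fix a small $\eta>0$.

*Theorem 1, part 3.* Fix a sufficiently small $h$. If $G(1)>0$ is small, Theorem 2 with $L=\log(1/G(1))$ gives $G(1-h)\le G(1)^{1-(\kappa_p+\eta)h\ell^2}$. Larger values of $G(1)$ are covered by (2). Conversely, (3) implies $\Delta(L,h)\le(1-\theta)L+O(1)$ as $L\to\infty$. By Theorem 2, $1-\theta\ge(\kappa_p-\eta)h\ell^2$. $\square$

*Corollary 1.* Let $L_\pm=(1\pm\eta)\log A/(p\kappa_ph\ell^2)$. By Theorem 2, $e^{p\Delta(L_\pm,h)}\to A^{1\pm\eta}$. Every pair satisfies
$$G(1-h)\le e^{\Delta(L,h)}\max(G(1),e^{-L}).$$
Indeed, if $G(1)<e^{-L}<G(1-h)$, apply Definition 3 at the variance where $G=e^{-L}$. The other cases are immediate.

Taking $L=L_-$ gives $\mathrm{Rem}_A(h)\le Ae^{-pL_-}$ for small $h$. A nearly extremal pair for $\Delta(L_+,h)$ gives $\mathrm{Rem}_A(h)\ge(A^{1+\eta/2}-A)e^{-pL_+}$. Let $\eta\to0$. $\square$

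*Corollary 2.* The quantity to be estimated is $2t\,|(\log G)'(t)|$ at $t=\sigma^2$. Letting $h\to0$ in Theorem 2 gives the upper bound. For the lower bound, take a nearly extremal pair for $\Delta(L,1/L)$. By (2), $\log G$ is absolutely continuous on $[1-1/L,1]$, where $G(t)\ge\sqrt t\,e^{-L}$. At some point of this interval, $|(\log G)'|$ is therefore at least $(\kappa_p+o(1))L\log^2L$. $\square$
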